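\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{The worst-case error of the Tukey median-of-means estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the worst-case error of Tukey's median of block means when only a covariance matrix is assumed to exist. Let $N$ be the sample size, $d$ the dimension, $\delta$ the failure probability, $\varepsilon$ the contamination level, and $L=\log(1/\delta)+\varepsilon N$. For $\log^2d\lesssim L\lesssim N/d$, the error with the best number of blocks is $(dL^{1/2}+d^{7/6}L^{1/3})/\sqrt N$, up to logarithmic factors. For $L\ge d$ there is no logarithmic gap, and the error is of order $d$ times the sub-Gaussian rate. The exponent $7/6$ comes from a new bound on the radius of empirical depth regions. We also find a threshold in the kurtosis: as it passes the order $1/\varepsilon$, the contamination error jumps from at most order $\sqrt\varepsilon$ to order $d\sqrt\varepsilon$, however ties between deepest points are broken.
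\end{abstract}

\section{Introduction}

A median-of-means (MOM) estimator splits $N$ observations into $K$ blocks and returns a median of the block means. In $\R^d$ its accuracy depends on which median is used. Suppose that the covariance is the identity and that an adversary may replace a fraction $\varepsilon$ of the data. The optimal Euclidean error at confidence $1-\delta$ is then of order
\begin{equation}\label{sg}
\sqrt{\frac{d+L}{N}},\qquad L=\log(1/\delta)+\varepsilon N;
\end{equation}
see Lugosi and Mendelson \cite{LM19,LM21}. On clean data, Minsker \cite{Min} proved the bound $\sqrt{d\log(1/\delta)/N}$ for the geometric median. Aden-Ali et al.\ \cite{AA} showed that the coordinate-wise median misses \eqref{sg} for every number of blocks. Depersin and Lecu\'e \cite{DL} studied the Stahel--Donoho median under additional distributional assumptions.

Tukey's median \cite{Tuk,DG} is known to perform well for Gaussian, elliptical and halfspace-symmetric data \cite{CGR,ZJS,MS}. Minsker and Yao \cite{MY} obtained sub-Gaussian bounds for Tukey's median of all subsample means, again for elliptical laws. Wang, Chen, Wang and Zhang \cite{WCWZ} proposed Tukey's median of block means as a way to dispense with symmetry. Their Theorem 3 asserts the rate \eqref{sg} under a second moment alone.

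This estimator is affine equivariant, and the closest earlier work is that of Chen and Cherapanamjeri \cite{CC} on such estimators. They proved lower bounds of order $\sqrt{d\log(1/\delta)/(N\log d)}$ and $\sqrt{d\varepsilon}$ for the whole class, and constructed a member with error $O(\sqrt{dL/N})$. Their bounds already exclude \eqref{sg} with a universal constant. They also gave a distribution whose Tukey median, without blocks, is $\sqrt d/2$ standard deviations from the mean. These results do not determine the error of the estimator with blocks.

\paragraph{Motivation.}
The argument in \cite{WCWZ} uses the central limit theorem to make long block means nearly symmetric. The block length needed for this depends on the distribution. We ask what averaging achieves uniformly over distributions: how accurate is the Tukey MOM estimator when $K$ is chosen as well as possible, and when does it attain \eqref{sg}?

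\paragraph{Our contributions.}
\begin{itemize}
\item We bound the radius of the region of depth $k$ in a heavy-tailed sample of size $K$. The usual MOM argument gives $\sqrt{K/k}\,(1+d/k)^{1/2}$. We reduce the last exponent to $1/6$, up to a logarithm, and this exponent is sharp.
\item We obtain nearly matching upper and lower error bounds for the Tukey MOM estimator. With optimal tuning the error is $(dL^{1/2}+d^{7/6}L^{1/3})/\sqrt N$ up to logarithms. This exceeds the error attainable by affine equivariant estimators by a further factor of order at least $\sqrt d$.
\item We show that the rate \eqref{sg} holds up to kurtosis of order $N/(d+L)$. When contamination dominates, this threshold is sharp, and the whole factor $d$ is lost just beyond it.
\end{itemize}

Section \ref{s2} fixes the setting. Section \ref{s3} treats depth regions, Section \ref{s4} the error of the estimator, and Section \ref{s5} kurtosis and tie-breaking. The proofs are in the Appendix.

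\section{Preliminary}\label{s2}

\subsection{Notation}
We write $|x|$ for the Euclidean norm, $e_j$ for the coordinate vectors, $[n]=\{1,\dots,n\}$, and $P_U$ for the orthogonal projection onto $U$. The letters $c,C$ and their variants denote positive universal constants, and $\lesssim,\gtrsim,\asymp$ hide such constants. Throughout, $0<\delta\le1/4$, $0\le\varepsilon<1$, and $d\ge d_0$ for a universal constant $d_0$.

\subsection{Contamination model}
Let $Y_1,\dots,Y_N$ be independent copies of $Y\in\R^d$, with mean $\mu$ and non-degenerate covariance $\Sigma$. An adversary who sees the data and knows the estimator replaces at most $\varepsilon N$ of them. Errors are measured in the norm
\[
\|x\|_\Sigma=|\Sigma^{-1/2}x|=\sup_{v\ne0}\frac{\langle v,x\rangle}{\sqrt{v^T\Sigma v}}.
\]
We say that $Y$ has kurtosis at most $\kappa\ge1$ if $\E\langle v,Y-\mu\rangle^4\le\kappa(v^T\Sigma v)^2$ for all $v$.

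\subsection{Halfspace depth}
\begin{definition}[Depth]
Given $K$ points in $\R^d$, the depth $D(x)$ is the smallest number of them, with multiplicity, in a closed halfspace containing $x$. The region of depth $k$ is $Q_k=\{x:D(x)\ge k\}$. A Tukey median is any maximizer of $D$.
\end{definition}
For $k\ge1$ the set $Q_k$ is convex and lies in the convex hull of the points. The centerpoint theorem states that $\max D\ge K/(d+1)$; see \cite{DG}.

\subsection{Median of means}
For $K\le N$, fix $K$ disjoint blocks of size $m=\lfloor N/K\rfloor$. Let $\mathcal M_K$ be the set of Tukey medians of the contaminated block means.

\begin{definition}[Worst-case error]
Let $r_K$ be the infimum of all $r$ such that, for every distribution and every adversary,
\[
\PP\Big(\max_{x\in\mathcal M_K}\|x-\mu\|_\Sigma>r\Big)\le\delta.
\]
Define $\underline r_K$ in the same way with $\min$ in place of $\max$. A superscript $\kappa$ restricts the distribution to have kurtosis at most $\kappa$.
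\end{definition}
The estimator in \cite{WCWZ} may be any point of $\mathcal M_K$, so $r_K$ is its guarantee. A lower bound on $\underline r_K$ applies to every tie-breaking rule, including the barycenter. By affine equivariance, both quantities equal the corresponding Euclidean errors over distributions with $\Sigma=I_d$.

\section{Depth regions}\label{s3}

Without symmetry, a Tukey median is only guaranteed to have depth about $K/d$. We therefore need to know how far a point of low depth can be from the mean.

\begin{theorem}\label{radius}
Let $Z_1,\dots,Z_K$ be i.i.d.\ with $\E Z_1Z_1^T\preceq I_d$. Let $k\le K$ be an integer, put $\ell=\log(edK/k)$, and suppose that $k\ge C\ell$. With probability at least $1-e^{-k/4}$, every $x\in Q_k$ satisfies
\[
|x|\lesssim\sqrt{\frac Kk}\,\min\left\{\Big(1+\frac dk\Big)^{1/2},\ \Big(1+\frac{d\ell}{k}\Big)^{1/6}\right\}.
\]
\end{theorem}

\begin{remark}
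The first bound also follows from the argument of \cite{LM19}, which tests $x$ in the single direction $x/|x|$. The second uses the depth of $x$ in many directions built from the sample. Theorem \ref{fixed}(ii) shows that $1/6$ cannot be replaced by a smaller exponent.
\end{remark}

\section{Mean estimation}\label{s4}

We first fix the number of blocks. The block length $m$ is arbitrary.

\begin{theorem}\label{fixed}
\begin{enumerate}
\item[(i)] If $K\ge Cd(L+\log d)$, then
\[
r_K\lesssim\sqrt{\frac{dK}{N}}\,\min\left\{\Big(1+\frac{d^2}{K}\Big)^{1/2},\ \Big(1+\frac{d^2\log d}{K}\Big)^{1/6}\right\}.
\]
\item[(ii)] If $K\ge Cd\log d$, then, even for $\varepsilon=0$,
\[
r_K\gtrsim\sqrt{\frac{dK}{N}}\left\{\Big(1+\frac{d^2}{K}\Big)^{1/6}+\exp\Big(\frac{cd\log(1/\delta)}{K}\Big)\right\}.
\]
\item[(iii)] If $\varepsilon N\ge C\log d$ and $K\le d\varepsilon N/4$, then $r_K=\underline r_K=\infty$.
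\end{enumerate}
\end{theorem}

Optimizing over $K$ gives the main result.

\begin{theorem}\label{tuned}
If $C\log^2d\le L\le cN/d$, then
\[
\frac{dL^{1/2}+d^{7/6}L^{1/3}(\log d)^{-1/3}}{\sqrt N}
\ \lesssim\ \min_{1\le K\le N}r_K\ \lesssim\
\frac{dL^{1/2}+d^{7/6}L^{1/3}(\log d)^{1/6}}{\sqrt N}.
\]
If moreover $L\ge d$, then
\[
\min_{1\le K\le N}r_K\asymp d\left(\sqrt{\frac{\log(1/\delta)}{N}}+\sqrt\varepsilon\right).
\]
The upper bounds are attained with $K\asymp dL$.
\end{theorem}

\begin{remark}
The factor $d$ is the product of two factors $\sqrt d$. The estimator needs $d$ times the usual number of blocks, and it can lie $\sqrt d$ block standard deviations from the mean. Both losses persist for long blocks because averaging does not improve the centerpoint constant (Remark \ref{center}). Some lower bound on $L$ is necessary: for $\varepsilon=0$, the choice $K=1$ has error at most $\sqrt{d/(N\delta)}$.
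\end{remark}

\section{Kurtosis and tie-breaking}\label{s5}

A bound on the kurtosis makes the symmetry argument of \cite{WCWZ} uniform. The next theorem shows how large that bound may be.

\begin{theorem}\label{kurt}
\begin{enumerate}
\item[(i)] If $\kappa(d+L)\le cN$, then $r_K^\kappa\lesssim\sqrt{(d+L)/N}$ for $K=\lceil C(d+L)\rceil$.
\item[(ii)] If $\varepsilon N\ge Cd\log d$ and $\kappa\ge C/\varepsilon$, then $\underline r_K^\kappa\gtrsim d\sqrt\varepsilon$ for every $K$.
\end{enumerate}
\end{theorem}

Together with the upper bound in Theorem \ref{tuned}, this gives an abrupt transition.

\begin{corollary}
Suppose that $\varepsilon N\ge\max\{Cd\log d,\log(1/\delta)\}$ and $\varepsilon\le c/d$. For every tie-breaking rule, the worst-case error with the best $K$ is $O(\sqrt\varepsilon)$ if $\kappa\le c/\varepsilon$, and is of order $d\sqrt\varepsilon$ if $\kappa\ge C/\varepsilon$.
\end{corollary}

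A large error can also occur without contamination, with high probability, and for all deepest points at once.

\begin{theorem}\label{clean}
Let $\varepsilon=0$ and $Cd^2\le K\le N$. There is a bounded distribution for which, with probability at least $0.9$,
\[
\min_{x\in\mathcal M_K}\|x-\mu\|_\Sigma\gtrsim\sqrt{\frac{d}{\log d}}\,\sqrt{\frac KN}.
\]
\end{theorem}

\begin{remark}
Thus the bound $C\sqrt{K/N}$ of \cite[Theorem 3]{WCWZ} cannot be restored by a tie-breaking rule, or by a lower bound on $m$ that is independent of the distribution.
\end{remark}

\section{Discussion}

The Tukey MOM estimator achieves \eqref{sg} if its blocks can be made longer than the kurtosis. Under a second moment alone, its guarantee is polynomially worse in $d$ than that of the affine equivariant estimator in \cite{CC}.

Two questions remain. For $L<d$, the bounds of Theorem \ref{tuned} differ by a factor of order at most $\sqrt{\log d}$. Also, the lower bound there concerns the least favorable deepest point. Theorems \ref{kurt} and \ref{clean} cover every tie-breaking rule in their respective ranges, but we do not know whether a particular rule can remove the term $d^{7/6}L^{1/3}$.

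\appendix
\section{Appendix: Lemmas and Technical Proofs}

Besides the Chernoff and Bernstein bounds for binomial variables, we use the following standard facts.

\begin{proposition}\label{facts}
\begin{enumerate}
\item[(a)] For $n$ i.i.d.\ points in $\R^d$, with probability at least $1-e^{-s}$, the empirical and true probabilities of every halfspace differ by at most $C\sqrt{(d+s)/n}$.
\item[(b)] If $S=\sup_f\sum_if(Z_i)$, where the $Z_i$ are independent and the functions $f$ take values in $[0,1]$, then $\PP(S\ge s)\le(e\,\E S/s)^s$ for $s\ge\E S$.
\item[(c)] A finitely supported law whose atoms all have mass at least $p$ has kurtosis at most $1/p$. Concatenating independent vectors of kurtosis at most $\kappa$ gives kurtosis at most $\max\{\kappa,3\}$.
\end{enumerate}
\end{proposition}
Part (a) is the VC bound \cite[Section 8.3]{Ver} combined with the bounded difference inequality. Part (b) follows from the inequality for self-bounding functions \cite[Theorem 6.12]{BLM}. For (c), use $\max f^2\le\E f^2/p$ and expand the fourth power of an independent sum.

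\subsection{Proof of Theorem \ref{radius}}

The first lemma is the usual MOM estimate, in the spirit of \cite{LM19}. Put $\rho=C_0\sqrt{K/k}$ with $C_0$ large.

\begin{lemma}\label{sub}
Let the $Z_i$ be independent with $\sum_i\E Z_iZ_i^T\preceq10KI_d$, and let $U$ be a fixed subspace of dimension at most $k$. With probability at least $1-e^{-k}$ the following holds. After adding at most $k/2$ arbitrary points, and any number of points orthogonal to $U$, every $x$ of depth at least $k$ satisfies $|P_Ux|\le\rho$.
\end{lemma}

\begin{proof}
Let $\psi$ be $0$ on $(-\infty,\rho/2]$, be $1$ on $[\rho,\infty)$, and be linear in between. Let $S$ be the supremum of $\sum_i\psi(\langle w,Z_i\rangle)$ over unit vectors $w\in U$. With independent random signs $\xi_i$, Markov's inequality, symmetrization and contraction give
\[
\E S\le\frac{40K}{\rho^2}+\frac4\rho\,\E\Big|\sum_i\xi_iP_UZ_i\Big|
\le\frac{40K}{\rho^2}+\frac{4\sqrt{10Kk}}{\rho}\le\frac{k}{2e^3}.
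\]
By Proposition \ref{facts}(b), $S<k/2$ with probability at least $1-e^{-k}$. Suppose that this holds and $|P_Ux|>\rho$. For $w=P_Ux/|P_Ux|$, the halfspace $\{\langle w,\cdot\rangle\ge\rho\}$ contains $x$ and fewer than $k$ points.
\end{proof}

\begin{proof}[Proof of Theorem \ref{radius}]
Split $\R^d$ into $\lceil d/k\rceil$ orthogonal subspaces of dimension at most $k$. Lemma \ref{sub} gives $|x|^2\le\lceil d/k\rceil\rho^2$ on $Q_k$, except with probability $de^{-k}$. This is the first bound.

For the second, let $\nu=k(1+d\ell/k)^{1/3}$. Put $p=\nu/K$ if $\nu\le K/2$, and $p=1$ otherwise. Call $Z_i$ \emph{far} if its norm lies in the upper $p$-fraction of the law of $|Z_1|$, and \emph{near} otherwise. Ties are randomized independently, so that a point is far with probability exactly $p$. Since $\E|Z_1|^2\le d$, near points have norm at most $R=\sqrt{dK/\nu}$.

The set $F$ of far indices satisfies $|F|\le8Kp\le16\nu$, except with probability $e^{-k}$. Condition on such an $F$. The points remain independent. Their second moment matrices sum to at most $10KI_d$, because the far points contribute at most $(|F|/p)I_d$ and the near points at most $2KI_d$.

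\emph{The span of the far points.} Divide $F$ into groups $F_1,\dots,F_G$ of size at most $k/2$, with $G\lesssim\nu/k\lesssim d$. Let $V_g$ be the span of the points in the first $g$ groups, with $V_0=\{0\}$, and put $U_g=V_g\cap V_{g-1}^\perp$. Condition on the first $g$ groups. Then $U_g$ is fixed, the groups before $F_g$ are orthogonal to it, and $F_g$ has at most $k/2$ points. Lemma \ref{sub}, applied to all remaining points, gives $|P_{U_g}x|\le\rho$ on $Q_k$. Write $P=P_{V_G}$. Except with probability $Ge^{-k}$,
\begin{equation}\label{far}
|Px|^2\le G\rho^2\lesssim\rho^2\nu/k\qquad(x\in Q_k).
\end{equation}

\emph{The orthogonal complement.} Put $Z_i'=Z_i-PZ_i$, so that $|Z_i'|\le R$ for all $i$. Let $s=\lfloor ck/\ell\rfloor\ge1$. For small $c$, the number of sets $T$ of at most $s$ near indices is at most $(eK/s)^s\le e^{k/2}$. For each $T$, condition on the far points and the points in $T$, and apply Lemma \ref{sub} to $U_T=\operatorname{span}\{Z_i':i\in T\}$. The far points are orthogonal to this space. Hence, except with probability $e^{-k/2}$, we have $|P_{U_T}x|\le\rho$ for all such $T$ and all $x\in Q_k$.

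Fix a sample with this property and a point $x\in Q_k$. The vector $x'=x-Px$ is a convex combination of the $Z_i'$. Following Maurey's method \cite{Pis}, draw $s$ of these vectors independently according to the weights of the combination, and let $y$ be their average. With respect to this drawing, $\E y=x'$ and $\E|y|^2\le|x'|^2+R^2/s$. Since $y$ always lies in some $U_T$,
\[
|x'|^2=\E\langle x,y\rangle\le\rho\,\E|y|\le\rho\,(|x'|+R/\sqrt s).
\]
It follows that $|x'|^2\le\rho^2+2\rho R/\sqrt s\lesssim\rho^2(1+\sqrt{d\ell/\nu})$. Adding \eqref{far},
\[
|x|^2\lesssim\rho^2\Big(\frac\nu k+\sqrt{\frac{d\ell}{\nu}}\Big)\lesssim\frac Kk\Big(1+\frac{d\ell}{k}\Big)^{1/3}.
\]
The total failure probability is at most $Cde^{-k}+e^{-k/2}\le e^{-k/4}$.
\end{proof}

\subsection{Lemmas for the lower bounds}

In all lower bounds we work with block sums, which are $m$ times the block means. The next lemma lets us prescribe the approximate direction of a block sum, whatever the value of $m$.

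\begin{lemma}\label{dom}
Fix vectors $w_1,\dots,w_J$, positive probabilities $\pi_1,\dots,\pi_J$ summing to one, an index $J_0$, and $\eta>0$. There is a random vector $W$, equal to a positive multiple of $w_j$ with probability $p_j\ge\pi_j/m$, with the following property. Define the type of a sum of $m$ independent copies of $W$ as the smallest index $j$ that occurs in it. The type has law $\pi$, and a sum of type $j$ equals $\lambda(w_j+\Delta)$, where
\[
|\Delta|\le\eta,\qquad \lambda\ge1/\eta\ \text{ if }j\le J_0,\qquad 0<\lambda\le\eta\ \text{ if }j>J_0.
\]
\end{lemma}

\begin{proof}
Put $\Pi_j=\sum_{l\ge j}\pi_l$ and $p_j=\Pi_j^{1/m}-\Pi_{j+1}^{1/m}\ge\pi_j/m$. Then the type has law $\pi$. Let $W=M_jw_j$ with probability $p_j$, where $M_j=M^{J_0-j+1/2}$. For a sum of type $j$, let $\lambda$ be $M_j$ times the number of occurrences of $j$. Then $M_j\le\lambda\le mM_j$ and $|\Delta|\le m\max_l|w_l|/M$. Take $M$ large.
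\end{proof}

We apply this to a simplex, the classical extremal example for the centerpoint theorem, which is also used in \cite{CC}. Let
\[
E_n=\Big\{y\in\R^n:\sum_jy_j=0\Big\},\qquad v_j=e_j-\frac1n\sum_le_l.
\]
For $u\in E_n$ we have $\langle u,v_j\rangle=u_j$ and
\begin{equation}\label{coord}
\max_ju_j\ge\frac{|u|}{2n},\qquad\min_ju_j\le-\frac{|u|}{2n}.
\end{equation}
We say that $y\in E_n$ has \emph{direction} $j$ if $y_l<0$ for all $l\ne j$. If $\eta<1/n$, then $\lambda(v_j+\Delta)$ has direction $j$. Positive multiples of $v_1,\dots,v_n$ affinely span $E_n$, so the vectors $W$ below have non-degenerate covariance.

\begin{remark}\label{center}
Take $n=d+1$ and equally likely types $v_1,\dots,v_n$. The halfspaces $\{y_j\ge0\}$ cover $E_n$, and each has probability $1/(d+1)$ under the law of a block sum. So the centerpoint constant is attained by $m$-fold convolutions for every $m$.
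\end{remark}

The next lemma is the main tool. By appending independent coordinates, it turns every interior point of a low depth region into the projection of a Tukey median.

\begin{lemma}\label{lift}
Let $n\ge2$, $K\ge C_1n\log n$ and $k=\lceil2K/n\rceil$, and let $\mathcal T\subset\R^q$ be finite. There are a finitely supported vector $W\in E_n\times\R$ with non-degenerate covariance and a point $w^*$ with the following property. Let $S_1,\dots,S_K$ be independent sums of $m$ independent copies of $W$. With probability at least $0.99$, there is a set $I\subset[K]$, determined by these copies, such that $|I|\ge K/20$ and:
\begin{quote}
whenever $t_1,\dots,t_K,\tau\in\mathcal T$ and $\tau$ is interior to the region $Q_k$ of $(t_i)_{i\in I}$, the point $(\tau,w^*)$ is a Tukey median of $(t_i,S_i)_{i\in[K]}$.
\end{quote}
\end{lemma}

\begin{proof}
There are finitely many choices of $I$, $(t_i)$ and $\tau$. So there is $\gamma>0$ such that $Q_k$ contains the closed ball of radius $\gamma$ about $\tau$ whenever $\tau$ is interior. In that case
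\begin{equation}\label{margin}
\#\{i\in I:\langle a,t_i-\tau\rangle\ge\gamma|a|\}\ge k\qquad\text{for all }a\in\R^q.
\end{equation}
Put $\theta=1/(16n^3)$, and choose $\eta$ with $\eta(4+\operatorname{diam}(\mathcal T)/\gamma)<\theta$.

\emph{Construction.} Let $\alpha=1/(11n+12)$. Apply Lemma \ref{dom} to the following types, in this order:
\[
\begin{array}{llll}
\text{type}&\text{vector}&\text{probability}&\text{scale}\\ \hline
\text{upper, }A\subset[n]&(\sum_{j\in A}v_j,\,1)&12\alpha\,2^{-n}&\lambda\ge1/\eta\\
\text{outer, }j\in[n]&(v_j,0)&10\alpha&\lambda\ge1/\eta\\
\text{inner, }j\in[n]&(v_j,0)&\alpha&\lambda\le\eta
\end{array}
\]
Use coordinates $(t,y,z)\in\R^q\times E_n\times\R$. Upper blocks have $z>0$, and all other blocks have $z=0$. Let $I$ be the set of inner blocks and $w^*=(0,1)$.

Let $O_j$ and $I_j$ count the outer and inner blocks of direction $j$. Let $U$ count the upper blocks, and $U_{jl}$ those with $j\in A$ and $l\notin A$, for $j\ne l$. The respective means are $10\alpha K$, $\alpha K$, $12\alpha K$ and $3\alpha K$. For large $C_1$, all these counts are within $2\%$ of their means with probability at least $0.99$. Then $|I|\ge K/20$ and, for $j\ne l$,
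\begin{equation}\label{counts}
O_j+I_j\le U\le\min\{k,\ O_j+O_l,\ O_j+U_{jl}\}.
\end{equation}

\emph{No point has depth greater than $U$.} Consider $(t',y',z')$. If $z'>0$, the halfspace $\{z\ge z'\}$ contains only upper blocks. If $z'\le0$, choose $j$ with $y_j'\ge0$. For large $B$, the halfspace $\{y_j\ge Bz\}$ contains the point, no upper block, and no outer or inner block of direction other than $j$. Now use \eqref{counts}.

\emph{The point $(\tau,0,1)$ has depth at least $U$.} A halfspace with this point on its boundary is $H=\{f\ge0\}$, where
\[
f(t,y,z)=\langle a,t-\tau\rangle+\langle u,y\rangle+\beta(1-z),\qquad u\in E_n.
\]
Inner blocks have $|y|\le2\eta$. So if $\gamma|a|+\beta\ge2\eta|u|$, then $H$ contains at least $k\ge U$ inner blocks, by \eqref{margin}.

Otherwise $(u,\beta)\ne0$, and we normalize so that $|u|+|\beta|=1$. Then $|a|\le1/\gamma$ and $\beta<2\eta$. Write $u(A)=\sum_{j\in A}u_j$. Up to an error of at most $\eta(2+\operatorname{diam}(\mathcal T)/\gamma)$, the value of $f/\lambda$ is $u_j$ on an outer block of direction $j$, and $u(A)-\beta$ on an upper block of type $A$. In particular, $H$ contains the outer blocks with $u_j\ge\theta$ and the upper blocks with $u(A)\ge\theta$.

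If $|u|\le1/(4n)$, then $\beta\le-3/4$ and $u(A)\ge-1/4$ for every $A$. Hence $H$ contains all upper blocks.

If $|u|>1/(4n)$, then \eqref{coord} gives indices with $u_j\ge2n\theta$ and $u_l\le-2n\theta$. If a second coordinate of $u$ is at least $\theta$, then $H$ contains all outer blocks of two directions. If not, every $A$ with $j\in A$ and $l\notin A$ satisfies
\[
u(A)=-u([n]\setminus A)\ge2n\theta-n\theta\ge\theta,
\]
so $H$ contains at least $O_j+U_{jl}$ blocks. By \eqref{counts}, $H$ contains at least $U$ blocks in both cases.
\end{proof}

We use Lemma \ref{lift} with $Y=(V,W)$, where $V$ is finitely supported and independent of $W$, and the $t_i$ are the block sums of $V$. The set $\mathcal T$ consists of all possible block sums and all candidate points $\tau$. We may condition on the copies of $W$, and hence on $I$, without changing the law of the $t_i$. The resulting element of $\mathcal M_K$ has error at least $\|\tau/m-\E V\|_{\operatorname{Cov}V}$.

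\begin{lemma}\label{one}
There is a universal $n_0$ such that, if $n_0\le n\le d-1$, $K\ge C_1n\log n$ and $k=\lceil2K/n\rceil$, then
\[
r_K\gtrsim\frac{K}{\sqrt{kN}}\,\delta^{-1/(4k)}.
\]
\end{lemma}

\begin{proof}
Take $q=1$. Fill the remaining $d-n-1$ coordinates with independent Bernoulli variables of parameter $1/(100dN)$. With probability at least $0.99$ they vanish on the whole sample, and then they do not affect the Tukey medians.

Let $p_0=200k/K$, which is at most $1/4$ for large $n_0$. Suppose first that $V$ is Bernoulli$(p_0/m)$. The numbers of $i\in I$ with $t_i=0$ and with $t_i\ge1$ both have mean at least $5k$. So both are at least $k$ with probability at least $0.99$. Now keep each non-zero observation independently with probability $\vartheta=(2\delta)^{1/k}$, and set it to zero otherwise. Both counts remain at least $k$ with conditional probability at least $\vartheta^k=2\delta$.

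The thinned variable is Bernoulli$(p/m)$ with $p=\vartheta p_0$, and we take it as $V$. With probability at least $0.99^3\cdot2\delta>\delta$, Lemma \ref{lift} applies to $\tau=1/2$. The error is then at least $(1/2-p)/\sqrt{pm}\ge1/(4\sqrt{pm})$. Finally, use $m\le N/K$ and $2\delta\le\sqrt\delta$.
\end{proof}

The last lemma is used for contaminated samples.

\begin{lemma}\label{atom}
Consider finitely many points with coordinates $(t,y)\in\R\times E_n$, and possibly further coordinates. Let $x$ have $t=\tau$ and $y=0$. Suppose that every point either equals $x$ or has some direction $j$, and that fewer than $D(x)$ points have any given direction. Then every Tukey median has $t\ge\tau$.
\end{lemma}

\begin{proof}
Let $x'$ have $t'<\tau$, and choose $j$ with $y_j'\ge0$. For small $s>0$, the halfspace $\{y_j\ge s(t-t')\}$ contains $x'$ and only those data points that have direction $j$. Thus $D(x')<D(x)$.
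\end{proof}

\subsection{Proof of Theorem \ref{fixed}}

\begin{proof}[Proof of (i)]
Contamination changes each depth by at most $\varepsilon N$. By the centerpoint theorem, every point of $\mathcal M_K$ therefore has depth at least $k=\lceil K/(2d+2)\rceil$ among the clean block means $\bar Y_i$. Apply Theorem \ref{radius} to $Z_i=\sqrt m\,\Sigma^{-1/2}(\bar Y_i-\mu)$. Here $\ell\lesssim\log d$, $e^{-k/4}\le\delta$ and $m\ge N/(2K)$.
\end{proof}

\begin{proof}[Proof of (ii)]
Lemma \ref{one} with $n=d-1$ gives the exponential term. For the other term, set
\[
A_0=8000,\qquad q=\lfloor d/(30A_0)\rfloor,\qquad n=d-q,\qquad k=\lceil2K/n\rceil\le5K/d.
\]
If $k>q$, then $d^2/K\lesssim1$ and there is nothing more to prove. Suppose that $k\le q$, and put
\[
B=\lfloor\log_2k\rfloor,\qquad R=\lfloor(k^2q)^{1/3}/100\rfloor\in[1,q/100].
\]
Define $V\in\R^q$ by the following disjoint outcomes, where $j\in[q]$ and $0\le b\le B$:
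\[
V=2^be_j\ \text{ with probability }\frac{A_0k2^{-b}}{mK},\qquad
V=Re_j\ \text{ with probability }\frac{A_0R}{qmK}.
\]
Otherwise $V=0$. Then $\PP(V\ne0)\le3A_0kq/(mK)\le1/(2m)$. So a block sum is zero with probability at least $1/2$. Also, a block consists of $m-1$ zeros and one specified outcome with probability at least $m/2$ times the probability of that outcome. Call a block \emph{far on axis $j$} if it consists of zeros and the outcome $Re_j$.

\emph{A typical sample.} Call axis $j$ \emph{regular} if, for every $b\le B$, at least $k2^{-b}$ blocks in $I$ have sum $2^be_j$. Even after one block is removed, this count has mean at least $100k2^{-b}$. Hence, conditionally on any one block, a given axis is irregular with probability at most
\[
\sum_{b\le B}\exp(-49k2^{-b})\le2e^{-49}.
\]
The expected number of far blocks on irregular axes is thus at most $2e^{-49}A_0R\le R/100$.

Each axis carries a far block in $I$ with probability at least $1-e^{-100R/q}\ge50R/q$, and these occupancy events are negatively correlated. By Chebyshev's inequality, at least $25R$ axes carry one with probability at least $0.92$. So with probability at least $0.9$ there is a set $F$ of exactly $R$ regular axes, each carrying a far block in $I$. Since $k\ge C\log d$, with probability at least $0.99$ each of $0,e_1,\dots,e_q$ also occurs at least $k$ times among $(t_i)_{i\in I}$. Assume these events.

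\emph{A distant point of depth $k$.} We claim that $x=\frac13\sum_{j\in F}e_j$ lies in the region $Q_k$ of $(t_i)_{i\in I}$. A halfspace that contains $0$ contains at least $k$ blocks. Any other halfspace containing $x$ has the form $\{\langle a,t\rangle\ge1\}$ with $\sum_{j\in F}a_j\ge3$. If some $a_j\ge1$, it contains $k$ copies of $e_j$.

Otherwise, consider $j\in F$ with $1/R\le a_j<1$. The halfspace contains at least $ka_j/2$ blocks on axis $j$. Indeed, if $a_j\ge2^{-B}$, this follows from regularity at the smallest $b$ with $2^ba_j\ge1$. If $a_j<2^{-B}$, then $ka_j/2<1$ and the far block suffices. The coefficients $a_j<1/R$ with $j\in F$ sum to at most $1$. So the halfspace contains at least $(k/2)(3-1)=k$ blocks, proving the claim.

The convex set $Q_k$ also contains $0,e_1,\dots,e_q$. The midpoint $\tau$ of $x$ and $(2q)^{-1}\sum_je_j$ is therefore interior to $Q_k$, and $|\tau|\ge\sqrt R/6$. Lemma \ref{lift} applies to $\tau$ with overall probability greater than $0.8$.

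\emph{The error.} We have $\E VV^T=(\sigma^2/m)I_q$, where
\[
\sigma^2=\frac{A_0}{K}\Big(k\sum_{b\le B}2^b+\frac{R^3}{q}\Big)\le\frac{3A_0k^2}{K}.
\]
By Cauchy--Schwarz and $\PP(V\ne0)\le1/m$, we have $|m\E V|\le\sigma$. So the error is at least $(|\tau|/\sigma-1)/\sqrt m$. Finally,
\[
\frac{|\tau|}{\sigma}\gtrsim\frac{\sqrt{RK}}{k}\gtrsim\sqrt{\frac Kk}\Big(\frac qk\Big)^{1/6}\gtrsim\sqrt d\,\Big(1+\frac{d^2}{K}\Big)^{1/6},
\]
and $|\tau|/\sigma\ge2$ because $d\ge d_0$.
\end{proof}

\begin{proof}[Proof of (iii)]
Put $h=\lfloor\varepsilon N\rfloor$. We prove the claim for all $K\le dh/2$, using distributions of kurtosis $O(1/\varepsilon)$. By changing one observation per block, the adversary can prescribe any $h$ block sums. If $K\le h$, this settles the claim already for Gaussian data.

Otherwise let $n=\lceil2K/h\rceil\le d$. Take $W\in E_n$ from Lemma \ref{dom} with equally likely types $v_1,\dots,v_n$ and $\eta<1/n$. Append $d-n+1$ independent Gaussian coordinates, one of which we call $t$. Each direction has expected count at most $h/2$. With probability at least $1-de^{-h/6}\ge0.9$, all counts are less than $h$. The adversary moves $h$ block sums to one point with $y=0$ and $t=\tau$. By Lemma \ref{atom}, every Tukey median has $t\ge\tau$, and $\tau$ is arbitrary. By Proposition \ref{facts}(c), the kurtosis is at most $\max\{3,nm\}\le6/\varepsilon$.
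\end{proof}

\subsection{Proof of Theorem \ref{tuned}}

\begin{proof}
Both upper bounds follow from Theorem \ref{fixed}(i) with $K=\lceil CdL\rceil$. It remains to show that $\sqrt N\,r_K\gtrsim\Phi$ for every $K$, where
\[
\Phi=d\sqrt L+d^{7/6}(L/\log d)^{1/3}\le2d^2\sqrt L.
\]
For $K\ge Cd\log d$, Theorem \ref{fixed}(ii) gives
\begin{equation}\label{both}
\sqrt N\,r_K\gtrsim d^{5/6}K^{1/3}+\sqrt{dK}\,\exp\big(cd\log(1/\delta)/K\big).
\end{equation}
If $\varepsilon N\ge L/2$, then $r_K=\infty$ unless $K>dL/8$, and in that case \eqref{both} suffices. So assume that $\log(1/\delta)\ge L/2$.

Let $K\ge Cd\log d$ and $s=dL/K$. The second term of \eqref{both} is at least $d\sqrt L\,s^{-1/2}e^{cs}\gtrsim d\sqrt L$. If $s\ge C'\log d$, it is at least $d^2\sqrt L$. If $s<C'\log d$, the first term is at least $cd^{7/6}(L/\log d)^{1/3}$. This proves the bound in this range.

Next let $K_0\le K<Cd\log d$, where $K_0=C_1n_0\log n_0$. Apply Lemma \ref{one} with the largest $n\le d-1$ such that $C_1n\log n\le K$. Then $k\lesssim\log d$. Since $L\ge C\log^2d$,
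\[
\sqrt N\,r_K\gtrsim\exp(cL/\log d)\gtrsim d^2\sqrt L.
\]

Finally let $K<K_0$. Let the first coordinate be Bernoulli$(p/m)$ with $p=3\delta^{1/K}\le1/2$, and let the others be independent Gaussians. With probability at least $(p/2)^K>\delta$, every block sum has first coordinate at least $1$, and so does every Tukey median of the block sums. Thus $r_K\ge1/(2\sqrt{pm})$ and $\sqrt N\,r_K\gtrsim e^{cL}\gtrsim\Phi$.
\end{proof}

\subsection{Proof of Theorem \ref{kurt}}

\begin{proof}[Proof of (i)]
We follow the depth comparison of \cite{CGR,WCWZ}, with a moment inequality in place of the central limit theorem. Since $m\ge\kappa$, every standardized marginal $\xi$ of a clean block mean satisfies $\E\xi^4\le3+\kappa/m\le4$. H\"older's inequality gives $\E|\xi|\ge1/2$, so $\E\xi_+\ge1/4$ and $\PP(\xi>0)\ge1/16$. By Proposition \ref{facts}(a), $\mu$ has clean depth at least $K/32$ with probability at least $1-\delta/2$. Every point of $\mathcal M_K$ then has clean depth at least $K/32-2\varepsilon N\ge K/64$. Apply Theorem \ref{radius} to the standardized clean block means with $k=\lceil K/64\rceil$.
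\end{proof}

\begin{proof}[Proof of (ii)]
Let $h=\lfloor\varepsilon N\rfloor$. The case $K\le dh/2$ was covered in the proof of Theorem \ref{fixed}(iii).

\emph{The case $dh/2<K\le d^2h/1600$.} Apply Lemma \ref{dom} in $E_d$, with $\eta$ small in terms of $m$ and $d$. For each $v_j$ use an outer type ($\lambda\ge1/\eta$) of probability $1/d-h/(10K)$, and an inner type ($\lambda\le\eta$) of probability $h/(10K)$. Append an independent Bernoulli$(p/m)$ coordinate with block sum $t$, where $p=400K/(d^2h)\le1/4$. The atoms of each of the two components have mass at least $h/(10N)$. Hence the kurtosis is $O(1/\varepsilon)$.

With probability at least $0.9$, both of the following hold:
\begin{itemize}
\item each direction has at least $K/d-h/5$ outer blocks, and at most $K/d+h/10$ blocks in total;
\item at least $3K/d$ inner blocks have $t=0$, and at least $3K/d$ have $t\ge1$.
\end{itemize}
Indeed, by Bernstein's inequality the first fails with probability at most $2d\exp(-ch^2d/K)\le2de^{-ch/d}$. The counts in the second have means at least $20K/d$.

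The adversary moves $h<2K/d$ inner block sums to $x=(1/2,0)$. Any halfspace $\{a(t-1/2)+\langle u,y\rangle\ge0\}$ contains these $h$ points. If $|a|\ge4\eta|u|$, it also contains all remaining inner blocks on one side of $t=1/2$, of which there are at least $K/d$. If $|a|<4\eta|u|$, then by \eqref{coord} and $0\le t\le m$ it contains all outer blocks of some direction. Therefore
\[
D(x)\ge K/d+4h/5>K/d+h/10.
\]
By Lemma \ref{atom}, every Tukey median has $t\ge1/2$. Its error is at least $1/(4\sqrt{pm})\gtrsim d\sqrt{h/N}$.

\emph{The case $K>d^2h/1600$.} Let $Y=e_j$ with probability $1/(4md)$ for each $j\in[d]$, and $Y=0$ otherwise. The kurtosis is at most $4md\lesssim1/\varepsilon$. A block mean vanishes with probability at least $3/4$. With probability at least $0.9$, more than half of them vanish, and then $\mathcal M_K=\{0\}$. The sum of the coordinates of $Y$ is Bernoulli$(1/(4m))$. So the error is at least $1/(2\sqrt m)\gtrsim d\sqrt\varepsilon$.
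\end{proof}

\subsection{Proof of Theorem \ref{clean}}

\begin{proof}
Put $n=d-1$, $\Lambda=\min\{m,8\log d\}$ and $p=C_2(\log d)/d\le1/1600$. Take three independent variables:
\begin{itemize}
\item $V=e_j$ with probability $\Lambda/(mn)$ for each $j\in[n]$, and $V=0$ otherwise;
\item $\zeta$, a Bernoulli$(p/m)$ variable;
\item $G\in\R^n$, with independent symmetric Cauchy coordinates of scale $2\Lambda/n$.
\end{itemize}
Let $Y=(V+\zeta G,\zeta)$. We truncate $G$ at the end. Write a block sum as $(y,z)=(S+T,z)$, where $S$ is the sum of the copies of $V$.

\emph{Points with $z\le1/800$ are shallow.} The forms $g_j(y)=ny_j-\sum_ly_l$ sum to zero. Hence the halfspaces
\[
H_j=\{g_j(y)\ge-\Lambda/4+200\Lambda z\},\qquad j\in[n],
\]
cover $\{z\le1/800\}$. A block sum in $H_j$ must satisfy one of three conditions: $S_j\ge1$; or $\sum_lS_l\le\Lambda/4$; or $z\ge1$ and $g_j(T)\ge200\Lambda z$. The first has probability at most $\Lambda/n$. The second has probability at most $1/d$ by Chernoff's bound, and is impossible if $\Lambda=m$. Given $z$, the variable $g_j(T)$ is Cauchy with scale at most $4\Lambda z$, so the third has probability at most $p/150$. For large $C_2$ the total is at most $p/100$. With probability at least $0.99$, every $H_j$ thus contains at most $pK/50$ block sums.

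\emph{The point $(0,1)$ is deeper.} For $u\ne0$, put $b=2\Lambda\|u\|_1/n$. Markov's inequality gives $|\langle u,S\rangle|\le b$ with probability at least $1/2$. Independently, $\langle u,G\rangle\ge b$ with probability $1/4$. Hence $\PP(\langle u,y\rangle\ge0\mid z=1)\ge1/8$. With probability at least $0.99$, at least $pK/2\ge Cd$ blocks have $z=1$. Applying Proposition \ref{facts}(a) to these blocks gives $D((0,1))\ge pK/20$ with probability at least $0.98$.

On these events every Tukey median has $z>1/800$. Its error is therefore at least $1/(1600\sqrt{pm})\gtrsim\sqrt{dK/(N\log d)}$. Finally, replace $G$ by $G\mathbf 1_{\{|G|\le M\}}$, with $M$ so large that the sample is unchanged with probability at least $0.99$. The resulting distribution is bounded, has non-degenerate covariance, and has the same last coordinate.
\end{proof}

\end{document}
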